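# Lower Bounds for Tensor-Train Quantum State Tomography with Local Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantum state with small tensor-train (TT) ranks has polynomially many parameters, and cross approximation suggests recovering it from polynomially many local measurements. We prove that this is impossible in general, even when the single-qubit measurements are fully adaptive. There are two orthogonal states, with matrix rank and TT ranks at most $r$, that local measurements cannot distinguish with fewer than $r^{\Omega(\log\log r)}$ copies. For pure matrix product states, no algorithm that uses polynomially many local expectation values of inverse-polynomial accuracy can guarantee even inverse-polynomial fidelity. Both obstructions come from locality: with entangling measurements on single copies, every state with TT ranks at most $r$ can be recovered in Frobenius norm in polynomial time, without any conditioning assumption.

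## 1 Introduction

The tensor-train decomposition represents a tensor of order $N$ with a number of parameters linear in $N$. In quantum physics it appears as the matrix product state (MPS) and the matrix product operator (MPO). A central hope is that these states can also be reconstructed with polynomial resources from the measurements that experiments perform most easily, those on individual qubits.

Cross approximation is a natural tool, because it builds a TT decomposition from a few entries, and entries in the Pauli basis are local expectation values. Qin, Lidiak, Gong, Tang, Wakin and Zhu [1] bounded its Frobenius error under noise in terms of the conditioning of the selected submatrices. They asked whether statistical errors stay under control when the method is applied to many-body states. A tomography scheme on these lines was proposed in [2].

Later work gave partial answers. Global random measurements recover any MPO in Frobenius norm from polynomially many copies [3]. Efficient reconstruction is known for pure MPS using entangling gates [4], and for MPOs under conditioning assumptions [5]. A fixed local measurement works for many states but needs exponentially many copies for GHZ-type states [6].

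Such failures can disappear with adaptivity. Adaptive local measurements give exponential savings on structured families [7] and learn sparse states from polynomially many copies [8]. They also distinguish any two orthogonal pure states [9] and certify every pure state [10]. This leaves the following question; see [11] for a survey.

> **Question:** Can every state with TT ranks at most $r$ be recovered with $\mathrm{poly}(N,r,1/\epsilon)$ resources from local measurements, if arbitrary adaptivity is allowed?

We answer it negatively. For mixed states of low rank we prove an unconditional lower bound on the number of copies. For pure states we rule out all methods based on local expectation values. We also show that entangling measurements remove both obstructions.

Section 2 defines local measurements. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the appendices.

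**Notation.** We write $X^\dagger$ for the conjugate transpose, and $\|X\|$, $\|X\|_F$, $\|X\|_1$ for the spectral, Frobenius and trace norms. A *state* is a positive semidefinite matrix of trace one. A *product vector* is a tensor product of unit vectors in $\mathbb C^2$.

## 2 Local Measurements

We call a measurement (POVM) $\{E_i\}$ *local* if each $E_i$ is a nonnegative combination of projectors onto product vectors. These are the fully separable measurements. They include all protocols made of single-qubit measurements, in any order and with any adaptivity. A *local observable* is $O=\sum_i o_iE_i$, where $\{E_i\}$ is local and $o_i\in[-1,1]$.

We control all such measurements at once through the seminorm
$$\|X\|_{\rm loc}=\inf\{\operatorname{tr}Y:\ Y\succeq0,\ |x^\dagger Xx|\le x^\dagger Yx\text{ for all product vectors }x\}.$$
The definition immediately gives
$$|\operatorname{tr}OX|\le\|X\|_{\rm loc},\qquad \|X\otimes X'\|_{\rm loc}\le\|X\|_{\rm loc}\|X'\|_{\rm loc},\qquad \|X\|_{\rm loc}=\operatorname{tr}X\ \text{ if }X\succeq0,\tag{1}$$
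where $O$ is any local observable.

Orthogonal states that are close in this sense are called data-hiding states [12]. They cannot both be pure [9]. Moreover, measurements with positive partial transpose always distinguish orthogonal states of rank at most $r$ with bias $\Omega(r^{-1/2})$ [13]. That standard relaxation of locality therefore cannot give a lower bound superpolynomial in $r$.

## 3 Tomography of Tensor-Train States

### 3.1 Tensor-Train States

We view a pure $N$-qubit state as an order-$N$ tensor with mode size 2, and a density matrix as an order-$N$ tensor with mode size 4. The *TT ranks*, or bond dimensions, are the ranks of the unfoldings that separate the first $i$ qubits from the rest.

### 3.2 Lower Bound for Mixed States

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $r$ and all $N\ge(\log_2r)^2$, there are $N$-qubit states $\rho_+,\rho_-$ with orthogonal supports, matrix rank at most $r$ and TT ranks at most $r$, satisfying*
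$$\|\rho_+-\rho_-\|_{\rm loc}\le r^{-c\log\log r}.$$
*A local measurement on $M$ copies that identifies each state with probability at least $2/3$ must have $M\ge\frac23r^{c\log\log r}$.*

The proof is in Appendix B. An estimator identifies the state as soon as its trace-norm error is below 1, its relative Frobenius error is at most $1/2$, or its absolute Frobenius error is at most $1/(2\sqrt r)$. Taking $N=r$ therefore excludes a $\mathrm{poly}(N,r,1/\epsilon)$ copy bound in each of these metrics, whatever the post-processing.

The theorem also bears on the problem, raised in [14], of extending single-qubit certification beyond pure targets. No extension to all targets can use a number of copies polynomial in $N$ and the rank.

### 3.3 Lower Bound for Pure States

By [9], a two-state argument cannot work for pure states. We instead construct a large family whose members typically imitate one fixed mixed state.

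**Theorem 2.** *Fix $a\ge1$. For all sufficiently large $r$ and all $N\ge(\log_2r)^2$, there are a state $\sigma$ and a finite family of pure $N$-qubit states $\psi_s$ with TT ranks at most $r$ such that, for uniform $s$,*
$$\mathbb E_s\big|\psi_s^\dagger O\psi_s-\operatorname{tr}O\sigma\big|\le r^{-a},\qquad \mathbb E_s|\chi^\dagger\psi_s|^2\le r^{-a}$$
*for every local observable $O$ and every unit vector $\chi$.*

**Corollary 1.** *Fix $a\ge1$, and let $r,N$ be as above with $r$ sufficiently large. Consider an algorithm of either of the following kinds, with unlimited computation.*

1. *It adaptively requests at most $r^a$ expectation values of local observables, each returned with an arbitrary error of at most $r^{-a}$.*
2. *It measures at most $r^a$ copies one at a time, each with an adaptively chosen local measurement having at most $r^a$ outcomes.*

*Then for some pure state with TT ranks at most $r$ (and, in case 1, some admissible errors), the output state has expected fidelity at most $r^{-a}$.*

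The proofs are in Appendix C. The first kind is the statistical query model [15] with local observables. It includes cross approximation with any pivoting rule. The second kind has real shot noise. It allows any adaptive protocol on each copy, provided that only $O(\log r)$ bits of the result are retained.

### 3.4 Recovery with Entangling Measurements

**Theorem 3.** *Let $\rho$ be any $N$-qubit state with TT ranks at most $r$, and let $0<\epsilon,\delta<1$. Using single-copy measurements, one can compute an MPO $\hat\rho\succeq0$ such that $\|\hat\rho-\rho\|_F\le\epsilon$ with probability at least $1-\delta$. The numbers of copies, two-qubit gates and arithmetic operations are $\mathrm{poly}(N,r,1/\epsilon,\log(1/\delta))$. The algorithm uses only expectation values of inverse-polynomial accuracy.*

The proof is in Appendix D. The algorithm is the disentangling sweep of [4], with eigenvalue thresholding as in [16]. What we add is an inequality showing that the sweep recovers an arbitrary MPO state. In particular, it efficiently recovers the states of Theorems 1 and 2.

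## 4 Conclusion and Outlook

Small TT ranks suffice for efficient tomography in Frobenius norm, but not when the measurements are local. A polynomial guarantee for local MPO tomography needs a further hypothesis, such as control of the conditioning parameters in [1].

Our lower bounds are asymptotic and concern growing $r$. They say nothing about constant bond dimension. Corollary 1 does not cover algorithms that jointly process the full outcome strings of many copies. The optimal exponent in Theorem 1 also remains to be determined.

## Appendix A. An Encoding That Limits Local Measurements

### A.1 Overview of the Analysis

We encode functions on the orthogonal group $O(k)$ into a block of $\mathrm{poly}(k)$ qubits. Every product outcome locates the argument $g$ to within trace-norm distance $k^{3/4}$, whereas typical points are at distance of order $k$. A local measurement therefore sees an operator with kernel $F(g,g')$ only near the diagonal. The kernel $\det(I-g^Tg')$ has rank at most $4^k$, yet it is at most $k^{-k/4}$ there. This gives Theorem 1.

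For Theorem 2 we build many low-rank positive kernels with almost the same Taylor expansion along the diagonal. We then purify a collection of blocks with a quantum code.

Throughout, $k$ is a large even integer, and $c,C$ are positive absolute constants. We use three standard facts.

* **Log-concave measures [17].** Suppose a probability measure on a convex set has density $e^{-U}$ with $\nabla^2U\succeq H\succeq I$, for a constant matrix $H$. Then its covariance is at most $H^{-1}$. A 1-Lipschitz function exceeds its mean by $s$ with probability at most $e^{-s^2/2}$.
* **Hypercontractivity [18].** A Hilbert-space-valued polynomial $X$ of degree $d$ in Gaussian variables satisfies $\|X\|_{L^a}\le(a-1)^{d/2}\|X\|_{L^2}$ for $a\ge2$.
* **Gebelein's inequality [18].** Let $\xi$ be a standard Gaussian vector and $\Pi,\Pi'$ orthogonal projectors. If $X$ is a function of $\Pi\xi$ and $X'$ of $\Pi'\xi$, then $|\mathrm{Cov}(X,X')|\le\|\Pi\Pi'\|\,\|X\|_{L^2}\|X'\|_{L^2}$.

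### A.2 Main Proofs

Let $t=\binom k2$ and $n=\binom t3$. Let $\mu$ be the standard Gaussian measure conditioned on $[-1,1]^t$. For $u$ in this cube, let $A(u)$ be the skew-symmetric $k\times k$ matrix with entries $u/\sqrt k$ above the diagonal. Put $g(u)=2(I+A(u))^{-1}-I\in O(k)$. Writing $g=g(u)$, $g'=g(u')$, and likewise $A,A'$, we have
$$g-g'=2(I+A)^{-1}(A'-A)(I+A')^{-1},\qquad \|g-g'\|_1\le3|u-u'|.\tag2$$
The inequality uses $\|(I+A)^{-1}\|\le1$ and $\|\cdot\|_1\le\sqrt k\|\cdot\|_F$.

Assign one qubit to each triple $S=\{i_1<i_2<i_3\}\subset[t]$. Give it the state $\omega_S(u)$ with Bloch vector $(u_{i_1},u_{i_2},u_{i_3})/4$. Its eigenvalues lie in $[1/4,3/4]$. Set $\omega(u)=\bigotimes_S\omega_S(u)$. For a product vector $x$, define
$$\pi(x)=\int x^\dagger\omega(u)x\,d\mu,\qquad d\mu_x=\frac{x^\dagger\omega(u)x}{\pi(x)}\,d\mu .$$

**Lemma 1.**

*(a) For every product vector $x$, independent $u,u'\sim\mu_x$ satisfy $\Pr(\|g-g'\|_1>k^{3/4})\le e^{-ck^{3/2}}$.*

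*(b) Independent $u,u'\sim\mu$ satisfy $\Pr(\|g-g'\|_F^2<ck)\le e^{-ck}$.*

**Proof.** (a) Let $a_S\in\mathbb R^t$ be the unit Bloch vector of the factor $x_S$, placed in the coordinates $S$. The density of $\mu_x$ on the cube is proportional to $e^{-|u|^2/2}\prod_S(1+a_S\cdot u/4)$. The Hessian of its negative logarithm is at least $I+\Lambda/36$, where $\Lambda=\sum_Sa_Sa_S^T$.

Let $\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $\Lambda$, and let $\Pi$ project onto the first $i$ eigenvectors. The principal submatrices $\Pi_{SS}$ have eigenvalues in $[0,1]$, so
$$i\lambda_i\ge\operatorname{tr}\Pi\Lambda\ge\sum_S\lambda_{\min}(\Pi_{SS})\ge\sum_S\det\Pi_{SS}=\binom i3 .$$
Thus $\lambda_i\ge(i-1)(i-2)/6$, and the covariance of $\mu_x$ has trace at most $\sum_i(1+\lambda_i/36)^{-1}\le C$. Concentration for $\mu_x\otimes\mu_x$ gives $\Pr(|u-u'|>C+s)\le e^{-s^2/4}$. Now apply (2).

(b) Outside an event of probability $e^{-ck}$, we have $\|A\|,\|A'\|\le C$ by the norm bound for matrices with independent bounded centered entries [19, Theorem 4.4.5], and $|u-u'|^2\ge ct$ by Hoeffding's inequality. Then (2) gives $\|g-g'\|_F^2\ge c\|A-A'\|_F^2\ge ck$, after adjusting $c$. ∎

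The next lemma turns this localization into a property of an approximate isometry. Its net argument is similar to the one for random states in [20].

**Lemma 2.** *Let $\mathcal Q\subset\mathcal P\subset L^2(\mu)$ be subspaces with $\dim\mathcal P=2^{O(k)}$. There is a linear map $V:\mathcal P\to(\mathbb C^2)^{\otimes n}$ with $\|V^\dagger V-I\|\le1/4$ such that*
$$|x^\dagger Vf|^2\le C(\dim\mathcal K+n^2)\,\pi(x)\int|f|^2d\mu_x\tag3$$
*for $\mathcal K\in\{\mathcal Q,\mathcal P\}$, all $f\in\mathcal K$ and all product vectors $x$.*

**Proof.** Take $V$ to be a centered, circularly symmetric complex Gaussian map with
$$\mathbb E\,(Vf)(Vf')^\dagger=\int f\bar f'\,\omega\,d\mu .$$
This covariance is positive semidefinite, and $\mathbb EV^\dagger V=I$. By Wick's formula, each entry of $V^\dagger V$ in an orthonormal basis has variance at most $\sup_u\|\omega(u)\|\le(3/4)^n$. Since $n=\Theta(k^6)$, the first claim holds with probability tending to one.

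Put $\|f\|_x^2=\int|f|^2x^\dagger\omega x\,d\mu$ and $Z(x)=\sup_{0\ne f\in\mathcal K}|x^\dagger Vf|/\|f\|_x$. For fixed $x$, the variable $Z(x)^2$ is a sum of $\dim\mathcal K$ independent exponential variables of mean one. Hence $\Pr(Z(x)^2>s)\le2^{\dim\mathcal K}e^{-s/2}$.

Take a $\delta$-net of each qubit's unit sphere, with $\delta=1/(100n)$. The product net has $e^{O(n\log n)}$ points. With probability at least $0.9$, the maximum of $Z$ on it satisfies $Z_{\rm net}^2\le C(\dim\mathcal K+n^2)$.

Let $x'$ be a net point within $\delta$ of $x$ in each factor. The eigenvalue bounds on $\omega_S$ give $\|f\|_{x'}\le1.1\|f\|_x$. They also show that each of the $n$ telescoping terms $z$ of $x-x'$, which is a multiple of a product vector, satisfies $\|f\|_z\le2\delta\|f\|_x$. Therefore $\sup Z\le1.1Z_{\rm net}+0.02\sup Z$. This proves (3), and a union bound covers both choices of $\mathcal K$. ∎

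## Appendix B. Proof of Theorem 1

**One block.** By the Cauchy–Binet formula,
$$\Delta(u,u'):=\det(I-g^Tg')=\sum_{|S|=|S'|}(-1)^{|S|}\det g_{SS'}\det g'_{SS'} .$$
Thus $\Delta$ is the kernel of a Hermitian operator on the span $\mathcal P$ of the minors of $g$, and $\dim\mathcal P\le4^k$. Take $V$ from Lemma 2 with $\mathcal Q=\mathcal P$, and put $X=V\Delta V^\dagger$.

The arithmetic–geometric mean inequality gives
$$|\Delta|=|\det(g-g')|\le(\|g-g'\|_1/k)^k\le2^k.$$
By Lemma 1(a), $\|\Delta\|_{L^2(\mu_x\otimes\mu_x)}\le2k^{-k/4}$ for every $x$. Applying (3) in both variables gives $|x^\dagger Xx|\le2^{O(k)}k^{-k/4}\pi(x)$. Since $\pi$ is the quadratic form of the state $\int\omega\,d\mu$,
$$\|X\|_{\rm loc}\le2^{O(k)}k^{-k/4}.$$

We next bound $X$ from below. We have $\det(I+A)\le e^{\|A\|_F^2/2}\le e^{k/2}$. Also, $\det(A-A')$ is the square of a Pfaffian with independent centered entries. If $v$ is the variance of one coordinate under $\mu$, then
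$$\mathbb E\det(A-A')=(k-1)!!\,(2v/k)^{k/2}\ge2^{-O(k)}.$$
By (2), $\mathbb E|\Delta|\ge2^{-O(k)}$, and so $\|X\|_1\ge\|X\|_F\ge2^{-O(k)}$.

Split $X=X_+-X_-$ into its positive and negative parts, and let $\varrho_\pm=X_\pm/\operatorname{tr}X_\pm$. Both traces are at least $2^{-O(k)}$, because $|\operatorname{tr}X|\le\|X\|_{\rm loc}$. Hence
$$\|\varrho_+-\varrho_-\|_{\rm loc}\le2\|X\|_{\rm loc}/\operatorname{tr}X_+\le k^{-k/5}.$$

**The entire state.** We amplify with the parity construction of [12]. Let $m=\lfloor n/(2k)\rfloor$ and
$$\rho_\pm=\Big(\frac{\varrho_++\varrho_-}2\Big)^{\otimes m}\pm\Big(\frac{\varrho_+-\varrho_-}2\Big)^{\otimes m}.$$
These are the uniform mixtures of the products containing an even, respectively odd, number of factors $\varrho_-$. They are therefore states with orthogonal supports. Their matrix ranks are at most $4^{km}\le2^n$. Each is a sum of two products over blocks, so its TT ranks are at most $2\cdot2^n$. By (1), $\|\rho_+-\rho_-\|_{\rm loc}\le k^{-km/5}$.

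Given $r$, choose the largest even $k$ with $2^{n+1}\le r$, and pad the $nm\le(\log_2r)^2$ qubits with zeros. Then $km=\Theta(\log r)$ and $\log k=\Theta(\log\log r)$, which proves the first claim. For the second, telescoping and (1) give
$$\|\rho_+^{\otimes M}-\rho_-^{\otimes M}\|_{\rm loc}\le M\|\rho_+-\rho_-\|_{\rm loc}.$$
Success probability $2/3$ requires the left side to be at least $2/3$. ∎

## Appendix C. Proof of Theorem 2

Fix a small constant $\gamma>0$, to be chosen at the end. Set
$$j=\lceil k/\sqrt{\log k}\rceil,\qquad q=2^{\lceil\gamma k\rceil},\qquad\theta=q^{-1/4},\qquad\ell=\lceil16/\gamma^2\rceil,\qquad L=2^k .$$
We write $X\lesssim Y$ for $X\le2^{o(k)}Y$. A quantity is *negligible*, written $\mathrm{negl}$, if it is $O(2^{-Bk})$ for every constant $B$. Asymptotic notation may depend on $\gamma$, but is uniform in all points and indices.

### C.1 Local Measurements See Only Taylor Polynomials

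We use polynomials in a matrix variable $y\in\mathbb C^{k\times k}$. The polynomial $\bar f$ is obtained by conjugating the coefficients of $f$. Let $\Omega_R$ be the set of matrices within trace-norm distance $R$ of $O(k)$.

Let $\mathcal P_p$ be the span of products of $p$ minors of $y$, the empty minor being 1. Let $\mathcal Q_{p,i}$ be the span of those products that have degree at most $i$. For constant $p$ and $i=O(j)$,
$$\dim\mathcal P_p\le4^{pk},\qquad \dim\mathcal Q_{p,i}\le\sum_{d\le2i}\binom{2pk}{d}\lesssim1 .$$

Write $\mathsf T_z^if$ for the Taylor polynomial of $f$ of order $i$ at $z$. Let $f\in\mathcal P_p$. Expanding the minors of $z+(y-z)$, and then those of $y-z$, shows that $\mathsf T^i_zf(y)$ belongs to $\mathcal Q_{p,i}$ as a function of $y$, and to $\mathcal P_{2p}$ as a function of $z$.

Suppose $|f|\le B$ on the trace-norm ball of radius $j$ about $z$. Cauchy's estimate bounds the Taylor term of degree $d$ by $B(\|y-z\|_1/j)^d$. Consequently,
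$$|\mathsf T^i_zf(y)|\le(2j+1)(3k/j)^{2j}B\lesssim B\qquad(i\le2j,\ \|y-z\|_1\le3k),\tag4$$
$$|f(y)-\mathsf T^j_zf(y)|\le(k^{3/4}/j)^jB=\mathrm{negl}\cdot B\qquad(\|y-z\|_1\le k^{3/4}).\tag5$$
These estimates also hold for polynomials with values in a normed space.

Every finite-dimensional space of polynomials has *nodes* $y_\beta\in\Omega_R$ and a basis $\zeta_\beta$ such that $f=\sum_\beta f(y_\beta)\zeta_\beta$ and $|\zeta_\beta|\le1$ on $\Omega_R$. To see this, choose the nodes to maximize the modulus of the evaluation determinant, and apply Cramer's rule. This is the maximal-volume principle of cross approximation.

Fix a constant $p$ and nodes for $\mathcal Q_{p,j}$ in $\Omega_j$. Define the vector $J_gf=(\mathsf T^j_gf(y_\beta))_\beta$. Take $V$ from Lemma 2 for $\mathcal Q_{p,j}\subset\mathcal P_p$, viewing polynomials as functions of $u$ through $g(u)$.

A *kernel* is a sum $F(y,y')=\sum_\alpha f_\alpha(y)\bar f'_\alpha(y')$ with $f_\alpha,f'_\alpha\in\mathcal P_p$. It defines two matrices,
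$$F^V=\sum_\alpha(Vf_\alpha)(Vf'_\alpha)^\dagger,\qquad F^g=\sum_\alpha(J_gf_\alpha)(J_gf'_\alpha)^\dagger .$$
We call $F$ *tame* if it has $2^{O(k)}$ terms whose factors are bounded by $2^{O(k)}$ on $\Omega_j$.

**Lemma 3.** *Let $u,u'\sim\mu$ be independent. For a tame kernel $F$ and a finite family of tame kernels $F_s$,*
$$\|F^V\|_{\rm loc}\lesssim\mathbb E_u\|F^g\|_F+\mathrm{negl},$$
$$\big\|\mathbb E_s\,F_s^V\otimes(F_s^V)^\dagger\big\|_{\rm loc}\lesssim\mathbb E_{u,u'}\big\|\mathbb E_s\,F_s^g\otimes(F_s^{g'})^\dagger\big\|_F+\mathrm{negl}.$$

**Proof.** For any $g\in O(k)$, splitting $f$ into $\mathsf T_g^jf$ and its remainder gives
$$x^\dagger Vf=\sqrt{\pi(x)}\,\big(\eta(x)^TJ_gf+\varepsilon(x,g,f)\big),\qquad\eta_\beta(x)=x^\dagger V\zeta_\beta/\sqrt{\pi(x)}.$$
By (3) for $\mathcal Q_{p,j}$, we have $|\eta(x)|\lesssim1$. By (3) for $\mathcal P_p$, we have $|\varepsilon|^2\le2^{O(k)}\int|f-\mathsf T^j_gf|^2d\mu_x$.

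Suppose $f$ is bounded by $2^{O(k)}$ on $\Omega_j$. By (4), both terms in the parentheses are always at most $2^{O(k)}$. By (4), (5) and Lemma 1(a), the mean of $|\varepsilon|$ over $u\sim\mu_x$ is negligible. Expanding $x^\dagger F^Vx$ and averaging over $u\sim\mu_x$ therefore gives
$$|x^\dagger F^Vx|\lesssim\pi(x)\int(\|F^g\|_F+\mathrm{negl})\,d\mu_x=x^\dagger\Big(\int(\|F^g\|_F+\mathrm{negl})\,\omega\,d\mu\Big)x .$$
This proves the first bound. For the second, evaluate on $x\otimes x'$, expand all four factors in the same way, and average over $\mu_x\otimes\mu_{x'}$. Every term containing an $\varepsilon$ is again negligible, and $\omega(u)\otimes\omega(u')$ replaces $\omega(u)$ in the dominating operator. ∎

### C.2 Low-Rank Kernels with Prescribed Taylor Polynomials

An average of $q$ random rank-one kernels matches its mean only to accuracy about $q^{-1/2}$. We improve this along the diagonal to any fixed power of $q$, while multiplying the rank by only $2^{o(k)}$. The successive corrections are modelled on Nash's method for isometric embeddings [21].

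**Lemma 4.** *There are a constant $p$, a label set $\mathcal B\ni0$ with $|\mathcal B|\lesssim1$, and random polynomials $\varphi_{b,\kappa}\in\mathcal P_p$ for $b\in\mathcal B$, $\kappa\in[q]$. Their coefficients are polynomials of bounded degree in Gaussian variables, and they satisfy the following for all $g,g'\in O(k)$.*

*(a) $\|\varphi_{b,\kappa}(y)\|_{L^2}\lesssim1$ on $\Omega_j$, and $\varphi_{0,\kappa}(g)$ is a standard Gaussian variable.*

*(b) $\mathbb E\varphi_{b,\kappa}=0$. Moreover, $\mathbb E\,\varphi_{b,\kappa}(y)\bar\varphi_{b',\kappa'}(y')$ vanishes for $\kappa\ne\kappa'$ and is independent of $\kappa$ for $\kappa=\kappa'$.*

*(c) There is a deterministic kernel $\Sigma$ such that $F=q^{-1}\sum_{b,\kappa}\varphi_{b,\kappa}(y)\bar\varphi_{b,\kappa}(y')$ satisfies $\|F^g-\Sigma^g\|_{L^2}\lesssim\theta^\ell$.*

*(d) If $X$ is a function of the vectors $J_g\varphi_{b,\kappa}$ and $X'$ is a function of the vectors $J_{g'}\varphi_{b,\kappa}$, then*
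$$|\mathrm{Cov}(X,X')|\lesssim e^{-\|g-g'\|_F^2/16}\|X\|_{L^2}\|X'\|_{L^2}.$$
*The same holds for functions of several independent copies of the family.*

**Proof.** **The initial fields.** Let $\Gamma(y)$ be the $2^k\times2^k$ matrix by which $y$ acts on the exterior algebra of $\mathbb C^k$. Its nonzero entries are the minors of $y$. It is multiplicative, commutes with transposition, and satisfies $\|\Gamma(I+X)\|\le e^{\|X\|_1}$. Let $\tau$ be the normalized trace.

For $S\subset[k]$, let $Z_S$ be the diagonal matrix whose entry at the subset $S'$ is $(-1)^{|S\cap S'|}$. Put $Z=\sum_{|S|\le2j}Z_S$, so that $\|Z\|\lesssim1$. Expanding principal minors gives
$$\tau(\Gamma(I+X)Z)=\sum_{K\subset[k]}2^{-|K|}\det X_{KK}\sum_{S\subset K,\ |S|\le2j}(-1)^{|S|}.\tag6$$
The right side equals 1 plus terms of degree greater than $2j$ in $X$.

Let $\xi_1,\dots,\xi_q$ be independent real matrices, each standard Gaussian for the inner product $\tau(X^TY)$. Define
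$$f_\kappa(y)=\tau(\xi_\kappa^T\Gamma(y)),\qquad h_\kappa(y)=\tau(\xi_\kappa^T\Gamma(y)Z).$$
Let $G,G',G''$ be the averages over $\kappa$ of $f_\kappa(y)f_\kappa(y')$, $h_\kappa(y)f_\kappa(y')$ and $h_\kappa(y)h_\kappa(y')$, respectively.

Write $F\equiv0$ if all derivatives of $F$ of order at most $2j$ vanish at every point $(g,g)$ with $g\in O(k)$. This implies $F^g=0$. The relation is preserved under multiplication by any polynomial, and under the adjoint $F^*(y,y')=\bar F(y',y)$. By (6),
$$\mathbb EG'=\tau(\Gamma(y'^Ty)Z)\equiv1.\tag7$$

For a random kernel, let $\|F\|_R$ be the supremum of $\|F(y,y')\|_{L^2}$ over pairs $y,y'$ within distance $R$ of a common point of $O(k)$. By hypercontractivity, this norm is submultiplicative up to constants for the kernels below. Put $R_\nu=(\ell+1-\nu)j$. The fields $f_\kappa,h_\kappa$ have $L^2$ norm $\lesssim1$ on $\Omega_{R_0}$, so
$$\|G-\mathbb EG\|_{R_0}\lesssim\theta^2,\qquad\|G'-\mathbb EG'\|_{R_0}\lesssim\theta^2,\qquad\|G''\|_{R_0}\lesssim1 .$$

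**How the error transfers to the next level.** Start with $\varphi_{0,\kappa}=f_\kappa$ and $E_0=G-\mathbb EG$. For $1\le\nu\le\ell$, suppose that $E_{\nu-1}=E_{\nu-1}^*$ lies in $\mathcal P_{p'}$ in each variable, and that $\|E_{\nu-1}\|_{R_{\nu-1}}\lesssim\theta^{\nu+1}$.

Choose nodes $y_\beta$ and a basis $\zeta_\beta$ for $\mathcal Q_{p',2j}$ on $\Omega_{R_0}$. Define
$$e_\beta(y)=\mathsf T_y^{2j}[E_{\nu-1}(y,\cdot)](y_\beta),\qquad H=\sum_\beta e_\beta(y)\zeta_\beta(y'),\qquad Q=\sum_\beta\bar\zeta_\beta(y)\zeta_\beta(y').$$
Then $e_\beta\in\mathcal P_{3p'}$, and (4) gives $\|e_\beta(y)\|_{L^2}\lesssim\theta^{\nu+1}$ on $\Omega_{R_\nu}$. The kernel $H$ is the Taylor polynomial of $E_{\nu-1}$ in $y'$ about $y$, so $H\equiv E_{\nu-1}$.

Add the labels $(\nu,\beta)$ to $\mathcal B$, with
$$\varphi_{(\nu,\beta),\kappa}=\theta^{\nu/2}\bar\zeta_\beta f_\kappa-\tfrac12\theta^{-\nu/2}e_\beta h_\kappa\in\mathcal P_{3p'+1}.$$
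Their contribution to $F$ is
$$\theta^\nu QG-\tfrac12\big(HG'+(HG')^*\big)+\tfrac14\theta^{-\nu}G''\sum_\beta e_\beta(y)\bar e_\beta(y').$$
By (7), this is $\equiv\theta^\nu Q\,\mathbb EG-E_{\nu-1}+E_\nu$, where $H'=H\cdot(G'-\mathbb EG')$ and
$$E_\nu=\theta^\nu Q\cdot(G-\mathbb EG)-\tfrac12(H'+H'^*)+\tfrac14\theta^{-\nu}G''\sum_\beta e_\beta(y)\bar e_\beta(y').$$
The three terms have norms $\lesssim\theta^{\nu+2}$, $\theta^{\nu+3}$ and $\theta^{\nu+2}$. Thus $E_\nu=E_\nu^*$ and $\|E_\nu\|_{R_\nu}\lesssim\theta^{\nu+2}$, which continues the induction.

Summing over the levels gives $F\equiv\Sigma+E_\ell$ with $\Sigma$ deterministic. Applying (4) in both variables proves (c). Part (a) follows from the formulas for $\varphi$. For (b), permuting the $\xi_\kappa$ or changing their signs leaves $G,G',G''$ unchanged, and hence every $e_\beta$. It therefore permutes the $\varphi_{b,\kappa}$, or changes their signs, in the same way.

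**Decay of correlations.** Let $\mathcal M_D$ be the span of products of at most $D$ creation and annihilation operators on the exterior algebra. After complexification it has an orthonormal basis of unitaries, the Majorana monomials of degree at most $D$. It is invariant under conjugation by $\Gamma(U)$ for unitary $U$. Its dimension is $\sum_{d\le D}\binom{2k}d$.

The normal-ordered expansion of $\Gamma(I+X)$ shows that its terms of degree $i$ in $X$ have coefficients in $\mathcal M_{2i}$. Also $Z\in\mathcal M_{4j}$. Each level of the construction uses $2j$ further derivatives. Hence $J_g\varphi_{b,\kappa}$ is determined by the derivatives at $g$, of order at most $(2\ell+1)j$, of all the fields $f,h$. It is therefore a function of the projections of $\xi_1,\dots,\xi_q$ onto $\Gamma(g)\mathcal M_D$, for some $D=O(j)$.

By Gebelein's inequality, it suffices to bound $|\tau(X^T\Gamma(U)Y)|$ for $U=g^Tg'$ and unit vectors $X,Y\in\mathcal M_D$. The matrix $YX^T$ lies in $\mathcal M_{2D}$. Its norm for the inner product $\tau$ is at most $\|X\|\le\sqrt{\dim\mathcal M_D}\lesssim1$. It remains to bound the projection of $\Gamma(U)$ onto $\mathcal M_{2D}$.

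We may conjugate $U$ to $\operatorname{diag}(e^{\mathrm i\alpha_i})$. Up to a phase,
$$\Gamma(U)=\prod_i\big(\cos(\alpha_i/2)-\mathrm i\sin(\alpha_i/2)Z_{\{i\}}\big),$$
and $Z_S$ is a Majorana monomial of degree $2|S|$. The squared norm of the projection is thus the probability that a sum of independent Bernoulli variables, with means $\sin^2(\alpha_i/2)$, is at most $D$. This probability is at most
$$2^D\prod_i\big(1-\tfrac12\sin^2(\alpha_i/2)\big)\le2^De^{-\|U-I\|_F^2/8}.$$
This proves (d). Passing to independent copies takes direct sums of the subspaces and does not change the bound. ∎

### C.3 One Block

Identify $\mathbb C^q$ with functions on $\mathbb F_q$. Its $q^2$ *Pauli matrices* are the products of a shift and an additive character. They are orthogonal unitaries with $q$ nonzero entries each, and all but $I$ are traceless. Below, $s$ is uniform in $\mathbb F_L$.

**Lemma 5.** *There is an absolute constant $c_0\in(0,1]$, independent of $\gamma$, and there are $2^n\times q$ matrices $W_{s,b}$, for $s\in\mathbb F_L$ and $b\in\mathcal B$, with the following properties. Put $\varrho_s=\sum_bW_{s,b}W_{s,b}^\dagger$ and $\bar\varrho=\mathbb E_s\varrho_s$.*

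*(a) $\frac12\le\operatorname{tr}\bar\varrho\lesssim1$, and $\|\varrho_s-\bar\varrho\|_{\rm loc}\lesssim\theta^\ell$ for all $s$.*

*(b) For $d\in\mathbb F_L$, labels $b,b'$ and a Pauli matrix $P$, let $X_s=W_{s,b}PW_{s+d,b'}^\dagger$. Then $\|\mathbb E_sX_s\otimes X_s^\dagger\|_{\rm loc}\lesssim1$. If $P\ne I$, the bound improves to $\lesssim2^{-c_0k}$.*

*(c) For all $b,\kappa$, the $\kappa$-th columns $v_s$ of $\sqrt q\,W_{s,b}$ satisfy $\|\mathbb E_sv_sv_s^\dagger\|\lesssim2^{-c_0k}$.*

**Proof.** Take $L$ independent copies $\varphi^{(s)}$ of the family in Lemma 4. Let the $\kappa$-th column of $W_{s,b}$ be $V\varphi^{(s)}_{b,\kappa}/\sqrt q$.

We will bound $2^{O(k)}$ Hilbert-space-valued Gaussian polynomials of bounded degree. Apply hypercontractivity with exponent $k^2$, Markov's inequality and a union bound. This gives one realization in which every such polynomial is at most $k^{O(1)}$ times its $L^2$ norm. So it suffices to estimate $L^2$ norms. We include among these polynomials the values of the $\varphi^{(s)}_{b,\kappa}$ at nodes for $\mathcal P_p$ in $\Omega_j$. This makes all the kernels below tame.

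(a) The upper bounds follow from Lemma 3, Lemma 4(a,c) and (4), since $\Sigma$ cancels in $\varrho_s-\bar\varrho$. For the lower bound, the average of $\|\varphi^{(s)}_{0,\kappa}\|_{L^2(\mu)}^2$ over $s,\kappa$ has mean 1 and variance at most $2/L$. Now use $V^\dagger V\succeq\frac34I$.

(b) We have $X_s=F_s^V$ for
$$F_s=q^{-1}\sum_{\kappa,\kappa'}P_{\kappa\kappa'}\,\varphi^{(s)}_{b,\kappa}(y)\,\bar\varphi^{(s+d)}_{b',\kappa'}(y').$$
The matrix $F_s^g$ has $2^{o(k)}$ entries, each of $L^4$ norm $\lesssim1$. Lemma 3 gives the first bound.

If $P\neq I$, these entries have mean zero by Lemma 4(b). By Lemma 4(d), the entries of $F_s^g\otimes(F_s^{g'})^\dagger$ then have means $\lesssim e^{-\|g-g'\|_F^2/16}$. Terms belonging to different sets $\{s,s+d\}$ are independent, because the field has characteristic two. The average over $s$ therefore has $L^2$ norm
$$\lesssim e^{-\|g-g'\|_F^2/16}+L^{-1/2}.\tag8$$
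By Lemma 1(b), the root mean square of (8) over $u,u'\sim\mu$ is $\lesssim2^{-c_0k}$ for an absolute $c_0$. Lemma 3 completes the proof.

(c) The same argument bounds $\mathbb E_s\varphi^{(s)}_{b,\kappa}(g)\bar\varphi^{(s)}_{b,\kappa}(g')$ by (8). The operator on $L^2(\mu)$ with this kernel thus has Hilbert–Schmidt norm $\lesssim2^{-c_0k}$. Conjugating by $V$ gives the claim. ∎

### C.4 The Entire State

Use $m=4n$ blocks, so that $m\le q\le L$ for large $k$. Let $\mathrm{RS}_d$ denote the Reed–Solomon code of length $m$ and dimension $d$. Its distance is $m-d+1$, and any $d$ coordinates of a random codeword are independent and uniform.

Let $\mathcal C$ be $\mathrm{RS}_{m_0}$ over $\mathbb F_L$, with $m_0=\lfloor\gamma m/4\rfloor$. The set $\mathcal I=\mathcal C\times\mathcal B^m$ has size at most $2^{\gamma km/4+o(km)}\le q^{m/2}$. We can therefore assign to each $\iota\in\mathcal I$ a different coset of $\mathrm{RS}_{m/4}$ in $\mathrm{RS}_{3m/4}$ over $\mathbb F_q$. Let $\Phi_\iota\in(\mathbb C^q)^{\otimes m}$ be the normalized uniform superposition over that coset. These are codewords of the polynomial quantum code [22].

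The $\Phi_\iota$ are orthonormal. Moreover, $\Phi_{\iota'}^\dagger P^\dagger\Phi_\iota=0$ whenever the Pauli matrix $P=\bigotimes_iP_i$ has between 1 and $m/4$ nonidentity factors. Indeed, a nonzero shift of that weight leaves $\mathrm{RS}_{3m/4}$, and a nontrivial character of that weight averages to zero on each coset.

For $s\in\mathbb F_L^m$, define
$$\Psi_s=\frac{q^{m/2}}{|\mathcal C|^{1/2}}\sum_{(z,b)\in\mathcal I}\Big(\bigotimes_{i=1}^mW_{s_i+z_i,b_i}\Big)\Phi_{(z,b)}.$$
This is a sum of at most $q^{3m/2}$ products over blocks. Its TT ranks are therefore at most $q^{3m/2}2^n\le q^{2m}$. Expanding $\Phi_\iota\Phi_{\iota'}^\dagger$ in the Pauli basis gives
$$\Psi_s\Psi_s^\dagger=\frac1{|\mathcal C|}\sum_{\iota=(z,b)}\ \sum_{\iota'=(z',b')}\ \sum_P(\Phi_{\iota'}^\dagger P^\dagger\Phi_\iota)\bigotimes_iW_{s_i+z_i,b_i}P_iW^\dagger_{s_i+z'_i,b'_i}.\tag9$$

**The terms with $P=I$.** Their sum is $\mathbb E_{z\in\mathcal C}\bigotimes_i\varrho_{s_i+z_i}$. Write each factor as $\bar\varrho+(\varrho_{s_i+z_i}-\bar\varrho)$ and expand. The terms containing between 1 and $m_0$ differences vanish, by independence of the coordinates of $z$. By (1) and Lemma 5(a), for every $s$,
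$$\Big\|\mathbb E_z\bigotimes_i\varrho_{s_i+z_i}-\bar\varrho^{\otimes m}\Big\|_{\rm loc}\le2^{o(km)}\theta^{\ell(m_0+1)}\le2^{-km+o(km)}.$$

**The terms with $P\ne I$.** There are at most $q^{3m}$ of them, with coefficients of modulus at most one. Each nonzero term has more than $m/4$ nonidentity factors. Let $Y_s$ be its tensor product in (9), and let $O$ be a local observable. Then $O\otimes O$ is also local. Since the $s_i$ are independent, (1) and Lemma 5(b) give
$$\mathbb E_s|\operatorname{tr}OY_s|^2=\operatorname{tr}\big[(O\otimes O)\,\mathbb E_sY_s\otimes Y_s^\dagger\big]\le2^{-c_0km/4+o(km)}.$$
Together these terms contribute at most $2^{(3\gamma-c_0/8+o(1))km}$ in mean absolute value.

**Normalization and parameters.** Choose $\gamma=c_0/(100a)$ and put $\delta=2^{-c_0km/20}$. Define
$$\sigma=(\bar\varrho/\operatorname{tr}\bar\varrho)^{\otimes m},\qquad\tilde\Psi_s=\Psi_s/(\operatorname{tr}\bar\varrho)^{m/2}.$$
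Since $\operatorname{tr}\bar\varrho\ge1/2$, the two estimates give, for large $k$,
$$\mathbb E_s|\tilde\Psi_s^\dagger O\tilde\Psi_s-\operatorname{tr}O\sigma|\le\delta/2 .$$
Taking $O=I$ shows that $\mathbb E_s\big||\tilde\Psi_s|^2-1\big|\le\delta/2$. Let $\psi_s$ be the normalization of $\tilde\Psi_s$, or any product vector if $\tilde\Psi_s=0$. Then $\mathbb E_s|\psi_s^\dagger O\psi_s-\operatorname{tr}O\sigma|\le\delta$.

Next, $\Psi_s$ is a combination of at most $q^{3m/2}$ products of the columns in Lemma 5(c), with coefficients of modulus at most one. For any unit vector $\chi$, it follows that
$$\mathbb E_s|\chi^\dagger\tilde\Psi_s|\le q^{3m/2}2^{-c_0km/2+o(km)}\le\delta/2.$$
Hence $\mathbb E_s|\chi^\dagger\psi_s|^2\le\mathbb E_s|\chi^\dagger\psi_s|\le\delta$.

Given $r$, choose the largest even $k$ with $q^{2m}\le r$. Then $\log_2r=(2\gamma+o(1))km$, so $\delta\le r^{-a}$ for large $r$. Padding the $nm\le(\log_2r)^2$ qubits with zeros preserves both estimates. ∎

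### C.5 Proof of Corollary 1

Apply Theorem 2 with exponent $3a+1$, and fix the algorithm's internal randomness.

In case 1, answer each query $O$ with $\operatorname{tr}O\sigma$ whenever that answer is admissible. The run in which all answers have this form is independent of $s$. By Markov's inequality and a union bound, the actual run differs from it with probability at most $r^{-a-1}$ over $s$.

In case 2, replace the copies of $\psi_s$ by $\sigma$ one at a time, starting with the first. At each replacement the preceding history is independent of $s$, and every element of the next POVM is a local observable. Summing over copies and outcomes, the two transcript distributions have average total variation distance at most $r^{-a-1}$.

In both cases, an output independent of $s$ has average fidelity at most $r^{-3a-1}$. The actual average fidelity is therefore at most $2r^{-a-1}\le r^{-a}$. ∎

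## Appendix D. Proof of Theorem 3

Let $\rho_i$ be the reduced state on the first $i$ qubits.

**Lemma 6.** *If $Q$ is an orthogonal projector on the first $i$ qubits, then $\|(Q\otimes I)\rho\|_F^2\le\sqrt{r\|Q\rho_iQ\|}$.*

**Proof.** The matrix $\rho'=(Q\otimes I)\rho(Q\otimes I)$ is positive semidefinite, and its $i$-th unfolding has rank at most $r$. For $\|A\|_F=\|B\|_F=1$, the Cauchy–Schwarz inequality gives
$$|\operatorname{tr}\rho'(A^\dagger\otimes B)|^2\le\operatorname{tr}[\rho'(A^\dagger A\otimes I)]\,\operatorname{tr}[\rho'(I\otimes B^\dagger B)]\le\|Q\rho_iQ\|.$$
This bounds the squared singular values of the unfolding, so $\|\rho'\|_F^2\le r\|Q\rho_iQ\|$. Finally,
$$\|(Q\otimes I)\rho\|_F^2\le\|(Q\otimes I)\rho^{1/2}\|^2\operatorname{tr}\rho=\|\rho'\|\le\|\rho'\|_F.\qquad∎$$

**The algorithm.** Put $\eta=\epsilon^4/(128N^2r)$ and $\mathcal S_0=\mathbb C$. For $i=1,\dots,N$, estimate the compression of $\rho_i$ to $\mathcal S_{i-1}\otimes\mathbb C^2$ by a Hermitian matrix $M_i$, with Frobenius error at most $\eta/2$. Let $\mathcal S_i$ be the span of its eigenvectors with eigenvalue at least $3\eta/2$. Let $\Pi_i$ project onto $\mathcal S_i$, and output $\hat\rho=\Pi_NM_N\Pi_N$.

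The compression of $\rho_i$ to $\mathcal S_i$ is at least $\eta I$, so $\dim\mathcal S_i\le1/\eta$. The nested bases express $\hat\rho$ as an MPO with TT ranks at most $\eta^{-2}$.

Each inclusion $\mathcal S_i\subset\mathcal S_{i-1}\otimes\mathbb C^2$ extends to a known unitary on $\lceil\log_2(1/\eta)\rceil+1$ qubits, which takes $\mathrm{poly}(1/\eta)$ two-qubit gates. Applying the inverses in order moves $\mathcal S_{i-1}\otimes\mathbb C^2$ into one register of that size and leaves the other processed qubits in the zero state. The real and imaginary parts of the required entries are then expectation values of efficiently measurable observables of norm at most one. Hoeffding's inequality gives the stated resources.

**Error bound for the entire state.** Let $Q_i=\Pi_{i-1}\otimes I-\Pi_i$. By construction, $\|Q_i\rho_iQ_i\|\le2\eta$. The projectors $Q_i\otimes I$ are mutually orthogonal and sum to $I-\Pi_N$. Lemma 6 gives
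$$\|\rho-\Pi_N\rho\Pi_N\|_F^2\le2\|(I-\Pi_N)\rho\|_F^2\le2N\sqrt{2r\eta}=\epsilon^2/4 .$$
Since $\|\hat\rho-\Pi_N\rho\Pi_N\|_F\le\eta/2$, we conclude that $\|\hat\rho-\rho\|_F\le\epsilon$. ∎
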